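\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{Sharp Error Conditions for Inexact Proximal Gradient Methods\\ in Non-convex and Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexact proximal gradient methods solve each proximal subproblem only up to a tolerance. For non-convex problems with the Kurdyka--{\L}ojasiewicz (KL) property, several conditions on the tolerances are known to be sufficient for convergence. In this paper we give conditions that are both necessary and sufficient, allowing any lower semicontinuous regularizer. Tolerances $\eta_k$ force every bounded run of the basic method to converge on every KL problem if and only if $\sum_k(k^{-1}\sum_{j\ge k}\eta_j)^{1/2}<\infty$. For decreasing tolerances this is the condition $\sum_k\sqrt{\eta_k}<\infty$ familiar from convex optimization. We also find the exact condition for each two-sided {\L}ojasiewicz exponent, and we prove rates for the basic and accelerated methods under every summable schedule. Finally, we exhibit a polynomial with three terms on which gradient descent with absolutely summable errors stays bounded and does not converge.
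\end{abstract}

\section{Introduction}
Regularized learning models lead to the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^N} f(x)=g(x)+h(x),
\end{equation}
where the loss $g$ is smooth, the regularizer $h$ is non-smooth, and neither need be convex. A proximal gradient method minimizes $h$ plus a quadratic at every iteration. When this is expensive, the inner solver is stopped once its objective is within a tolerance of the minimum. The question is how the tolerances must decay.

Gu, Wang, Huo and Huang \cite{gu} studied a basic method (IPG) of this kind and two accelerated methods (AIPG and nmAIPG). Their main result, \cite[Theorem 3]{gu}, gives rates for the objective values of AIPG. It assumes an ``$\varepsilon$-KL property'' and a tolerance proportional to the squared step length, and it does not address convergence of the iterates. Its proof uses an $\varepsilon$-subgradient lemma that was established in \cite{schmidt} for convex $h$.

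Later work proved convergence of the iterates under a prescribed error schedule $\{\eta_k\}$; see Table~\ref{tab}. Write $T_k=\sum_{j\ge k}\eta_j$. The weakest condition in these results is
\begin{equation}\label{eq:old}
\sum_k T_k^{\mu}<\infty\quad\text{for some }\mu\in(0,1).
\end{equation}
In the other direction, a constant objective shows that $\sum_k\sqrt{\eta_k}<\infty$ is necessary \cite{sun}. We close the gap between these two conditions. Neither of them is the exact one.

\begin{table}[ht]
\centering\small
\caption{Representative results for non-convex problems with constant stepsize. Errors are measured on the scale of function values, so a perturbation of norm $e$ counts as $e^2$.}\label{tab}
\begin{tabular}{l|l|l|c|c}
\hline
\textbf{Reference}&\textbf{Objective}&\textbf{Error condition}&\textbf{Iterates}&\textbf{Necessity}\\\hline
Gu et al.\ \cite{gu}&$\varepsilon$-KL&relative errors&No&No\\
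Sun et al.\ \cite{sun}&semi-algebraic&\eqref{eq:old}&Yes&No\\
Qiu et al.\ \cite{qiu}&smooth, two-sided exponent&\eqref{eq:old}&Yes&No\\
Xu et al.\ \cite{xu}&weakly convex, KL&$O(k^{-s})$, $s>2$&Yes&No\\\hline
Theorem~\ref{thm:kl}&KL&$\sum_k\sqrt{T_k/k}<\infty$&Yes&Yes\\
Theorem~\ref{thm:exp}&two-sided exponent $\theta$&\eqref{eq:Stheta}&Yes&Yes\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We determine exactly which schedules guarantee convergence of IPG, for the class of all KL problems (Theorem~\ref{thm:kl}) and for each two-sided exponent (Theorem~\ref{thm:exp}). The same schedules suffice for AIPG after a small change to its acceptance test. Without a change, its iterates can cycle (Proposition~\ref{prop:guard}).
\item We extend the linear and sublinear rates of \cite[Theorem 3]{gu} to all three original methods, to the ordinary KL inequality, and to relative errors combined with any summable absolute errors (Theorem~\ref{thm:rate}). No convexity or weak convexity of $h$ is needed.
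\item We show that $\sum_k\sqrt{\eta_k}<\infty$ is insufficient even for minimizing a polynomial over a cube (Theorem~\ref{thm:poly}).
\end{enumerate}

\section{Related Works}
For convex problems, Schmidt, Le Roux and Bach \cite{schmidt} showed that the basic method keeps its error-free rate when $\sum_k\sqrt{\eta_k}<\infty$. For non-convex problems, Li and Lin \cite{lilin} introduced the monitored acceleration on which AIPG is built, and Yao et al.\ \cite{yao} gave an inexact accelerated method with one proximal step per iteration.

The finite-length argument for descent methods that we build on is that of Attouch, Bolte and Svaiter \cite{abs} and Bolte, Sabach and Teboulle \cite{bst}. Frankel, Garrigos and Peypouquet \cite{fgp} allow summable errors in the subgradient bound but retain exact descent. Sun, Jiang, Cheng and Zhu \cite{sun} allow errors in the descent inequality too. They add the error tail to the objective, a device we also use, and obtain condition \eqref{eq:old}. Qiu, Ma, Li and Milzarek \cite{qiu} treat smooth objectives and variable stepsizes under a condition of the same form.

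The closest recent work is by Xu, Li and Pong \cite{xu}. For weakly convex objectives they pass from approximate subgradients to exact ones at nearby points, and they prove convergence and rates for polynomially or geometrically decaying errors. Our Lemma~\ref{lem:near} is an elementary version of this nearby-point idea, which goes back to Ekeland's principle and was applied to model-based methods in \cite{dil}. The power-law exponents in Corollary~\ref{cor}(3) agree with those obtainable from \cite[Lemma 2.3 and Theorem 3.1]{xu} in that setting. To our knowledge, the exact criteria, the bounds for arbitrary schedules and the counterexamples are new.

\section{Preliminaries}
We write $\partial f$ for the limiting subdifferential and call $x$ critical if $0\in\partial f(x)$. We set $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

\medskip\noindent\textbf{Lipschitz smoothness:} The following assumption holds throughout.
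\begin{assumption}\label{ass:f}
The gradient $\nabla g$ is $L$-Lipschitz, $h:\R^N\to(-\infty,\infty]$ is proper and lower semicontinuous, and $\inf f>-\infty$. The stepsize $\gamma>0$ satisfies $a_0:=\frac1{2\gamma}-\frac L2>0$.
\end{assumption}

\noindent\textbf{Inexact steps:} For a base point $b$, let
\[
Q_b(x)=g(b)+\langle\nabla g(b),x-b\rangle+\frac1{2\gamma}\|x-b\|^2+h(x).
\]
Smoothness of $g$ gives
\begin{equation}\label{eq:model}
f(x)+a_0\|x-b\|^2\le Q_b(x)\le f(x)+\gamma^{-1}\|x-b\|^2 .
\end{equation}
In particular $Q_b$ attains its minimum. We call $v$ an \emph{$\varepsilon$-step from $b$} if $Q_b(v)\le\min Q_b+\varepsilon$. In the notation of \cite{gu}, this means $v\in\operatorname{Prox}^{\varepsilon}_{\gamma h}(b-\gamma\nabla g(b))$.

\medskip\noindent\textbf{KL property:} We use the standard property, with the exponent convention of \cite{gu,lilin}.
\begin{definition}
The function $f$ is a \emph{KL function} if for every critical point $\bar x$ there are $\zeta>0$ and a continuous concave $\varphi:[0,\zeta)\to[0,\infty)$, which vanishes at $0$ and is $C^1$ with $\varphi'>0$ on $(0,\zeta)$, such that
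\[
\varphi'(f(x)-f(\bar x))\dist(0,\partial f(x))\ge1
\]
whenever $\|x-\bar x\|<\zeta$ and $0<f(x)-f(\bar x)<\zeta$. It has \emph{exponent} $\theta\in(0,1]$ if each $\varphi$ can be taken to be a multiple of $t^\theta$. It has \emph{two-sided exponent} $\theta$ if for every critical point $\bar x$ there are $C,\zeta>0$ such that
\[
|f(x)-f(\bar x)|^{1-\theta}\le C\dist(0,\partial f(x))
\]
whenever $\|x-\bar x\|<\zeta$ and $0<|f(x)-f(\bar x)|<\zeta$.
\end{definition}
The two-sided form is the classical {\L}ojasiewicz inequality. A semi-algebraic function that is continuous on a closed domain satisfies it near each critical point for some $\theta$ \cite{bdl}.

\section{Inexact Proximal Gradient Algorithms}
We recall the three methods of \cite{gu} and add one variant. All start from $x_1\in\dom h$.

\subsection{Basic Version}
\textbf{IPG} computes an $\varepsilon_k$-step $v_{k+1}$ from $x_k$ and sets $x_{k+1}=v_{k+1}$.

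\subsection{Accelerated Versions}
Fix $\delta>0$. Let $x_0=z_1=x_1$, $t_0=0$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$, and
\[
y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}).
\]
Let $z_{k+1}$ be an $\varepsilon_k$-step from $y_k$ and $v_{k+1}$ an $\varepsilon_k$-step from $x_k$.
\begin{itemize}
\item \textbf{AIPG} sets $x_{k+1}=z_{k+1}$ if $f(z_{k+1})\le f(v_{k+1})$, and $x_{k+1}=v_{k+1}$ otherwise.
\item \textbf{nmAIPG} sets $x_{k+1}=z_{k+1}$, without computing $v_{k+1}$, if $f(z_{k+1})\le f(x_k)-\frac\delta2\|z_{k+1}-y_k\|^2$. Otherwise it acts as AIPG.
\item \textbf{gAIPG} (guarded AIPG) sets $x_{k+1}=z_{k+1}$ if $f(z_{k+1})+\delta\|z_{k+1}-v_{k+1}\|^2\le f(v_{k+1})$, and $x_{k+1}=v_{k+1}$ otherwise.
\end{itemize}
When nmAIPG skips $v_{k+1}$, define $v_{k+1}=z_{k+1}$ and $b_k=y_k$. In every other case, including IPG, define $b_k=x_k$. Thus $v_{k+1}$ is always an $\varepsilon_k$-step from $b_k$. Put $d_k=\|v_{k+1}-b_k\|$.

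\begin{assumption}\label{ass:err}
The sequence $\{x_k\}$ is bounded, and
\[
\varepsilon_k\le\alpha d_k^2+\eta_k,\qquad 0\le\alpha<a_0,\qquad \eta_k\ge0,\qquad\sum_k\eta_k<\infty .
\]
\end{assumption}
A \emph{schedule} is a nonnegative summable sequence $\{\eta_k\}$, and a \emph{run} is a sequence generated under Assumptions~\ref{ass:f} and~\ref{ass:err}. The error rule of \cite[Theorem 3]{gu} corresponds to $\eta_k=0$. Boundedness is automatic if $f$ is coercive.

\section{Convergence Analysis}
We first treat general KL functions, then prove rates, and then give the criterion for a known exponent. The proofs are in the Appendix. Along every run $f(x_k)$ has a finite limit $f^*$ (Lemma~\ref{lem:desc}). Constants may depend on the problem and the run, but not on $k$.

\subsection{Convergence for KL Functions}
\begin{theorem}\label{thm:kl}
For a schedule $\{\eta_k\}$ with tails $T_k=\sum_{j\ge k}\eta_j$, consider the condition
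\begin{equation}\label{eq:S}
\sum_{k\ge1}\sqrt{T_k/k}<\infty.\tag{S}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:S} holds and $f$ is a KL function, then $\sum_kd_k<\infty$ for every run of the four methods. For IPG and gAIPG, $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a critical point.
\item If \eqref{eq:S} fails, there are a KL function $f$ on $\R^2$ and a run of IPG with $\varepsilon_k=\eta_k$ that does not converge.
\end{enumerate}
\end{theorem}
\begin{remark}
Condition \eqref{eq:old} forces $T_k=O(k^{-1/\mu})$ and so implies \eqref{eq:S}. The schedule $\eta_k=k^{-2}\log^{-3}(k+1)$ satisfies \eqref{eq:S} and violates \eqref{eq:old} for every $\mu$.
\end{remark}

\subsection{Convergence Rates}
For $\theta\in(0,\frac12)$ define
\begin{equation}\label{eq:rho}
\nu=\frac1{1-2\theta},\qquad
\rho_k=\min_{1\le n\le k}\Big\{n^{-\nu}+\sum_{|j-k|<n}\eta_j\Big\},
\end{equation}
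where $n$ is an integer. The quantity $\rho_k$ balances the error-free rate over $n$ iterations against the errors made within $n$ iterations of time $k$.

\begin{theorem}\label{thm:rate}
Let $f$ have exponent $\theta$, and consider a run of any of the four methods.
\begin{enumerate}
\item If $\theta\ge\frac12$, there are $C>0$ and $\lambda\in(0,1)$ such that
\[
f(x_k)-f^*\le C\Big(\lambda^k+\sum_{j<k}\lambda^{k-j}\eta_j\Big).
\]
\item If $\theta<\frac12$, there is $C>0$ such that
\[
f(x_k)-f^*\le C\min_{1\le n\le k}\Big\{n^{-\nu}+\sum_{k-n<j<k}\eta_j\Big\}.
\]
\item If $\theta<\frac12$ and the exponent is two-sided, then $|f(x_k)-f^*|\le C\rho_k$ for some $C>0$.
\end{enumerate}
\end{theorem}
\begin{remark}
With $\eta_k=0$ these are the linear and $O(k^{-1/(1-2\theta)})$ rates of \cite[Theorem 3]{gu}. For convex $h$, the $\varepsilon$-KL hypothesis there implies ours, since $\partial h\subset\partial_\varepsilon h$. The finite termination stated there for $\theta=1$ does not extend to the ordinary KL property. Indeed, if $g=0$, $\gamma=1$, $h=|\cdot|$ and $\alpha>0$, then every sufficiently small $v>0$ is an admissible step from a given $x\in(0,1)$.
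\end{remark}

\subsection{Convergence for a Given Exponent}
A two-sided exponent permits further schedules, such as those with rare but relatively large errors.

\begin{theorem}\label{thm:exp}
For $\theta\in(0,1]$ and a schedule $\{\eta_k\}$, consider the condition
\begin{equation}\label{eq:Stheta}
\sum_k\rho_k^{1-\theta}<\infty\ \text{ if }\theta<\tfrac12,\qquad\quad
\sum_k\sqrt{\eta_k}<\infty\ \text{ if }\theta\ge\tfrac12.\tag{S$_\theta$}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:Stheta} holds and $f$ has two-sided exponent $\theta$, then the conclusions of Theorem~\ref{thm:kl}(1) hold. For $\theta<\frac12$, the limit $x^*$ of IPG or gAIPG satisfies
\[
\|x_k-x^*\|\le C\sum_{j\ge k}\rho_j^{1-\theta}.
\]
\item If \eqref{eq:Stheta} fails, there are a function $f\ge0$ on $\R^3$ with two-sided exponent $\theta$ and a run of IPG with $\varepsilon_k=\eta_k$ that does not converge.
\end{enumerate}
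\end{theorem}

The criteria and bounds simplify in the usual special cases.
\begin{corollary}\label{cor}
\begin{enumerate}
\item For nonincreasing schedules, \eqref{eq:S} is equivalent to $\sum_k\sqrt{\eta_k}<\infty$.
\item Let $\theta<\frac12$. If $\sum_k\eta_k^\theta<\infty$, then \eqref{eq:Stheta} holds. If $\sum_k\eta_k^\theta=\infty$, then inserting enough zeros between the terms produces a schedule that violates \eqref{eq:Stheta}.
\item Let $\theta<\frac12$ and $\eta_k=k^{-s}$ with $s>1$. Then $\rho_k=O(k^{-\nu}+k^{-s/(2-2\theta)})$. On $f(x)=|x|^{1/\theta}$, some run of IPG has $f(x_k)-f^*$ of exactly this order.
\end{enumerate}
\end{corollary}
\begin{remark}
For example, let $\eta_k=1/k$ when $k$ is a power of two and $\eta_k=0$ otherwise. This schedule violates \eqref{eq:old} and \eqref{eq:S}, but it satisfies \eqref{eq:Stheta} for every $\theta$.
\end{remark}

\section{Semi-algebraic Examples}
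The objectives in Theorems~\ref{thm:kl}(2) and~\ref{thm:exp}(2) are built from the schedule and are in general not semi-algebraic. The next result shows that summability of $\sqrt{\varepsilon_k}$ fails even for a fixed polynomial.

\begin{theorem}\label{thm:poly}
Let $P(x,y,z)=xy^9+3zy^6-z^3$. For every $\gamma>0$ there is a sequence
\[
p_{k+1}=p_k-\gamma\nabla P(p_k)+e_k
\]
in $[-2,2]^3$, with $\sum_k\|e_k\|$ arbitrarily small, whose first coordinate is infinitely often at least $1$ and infinitely often at most $-1$. For small $\gamma$ it is a run of IPG for minimizing $P$ over $[-2,2]^3$, with $\sum_k\sqrt{\varepsilon_k}<\infty$.
\end{theorem}

The second example explains why the statements about accelerated iterates concern gAIPG.
\begin{proposition}\label{prop:guard}
There is a function $f$ on $\R^2$ with finite domain on which AIPG and nmAIPG have non-convergent runs with $\varepsilon_k=0$.
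\end{proposition}

\section{Conclusion}
We have characterized the error schedules that guarantee convergence of bounded IPG sequences, both for KL functions and for each two-sided exponent. We have also obtained objective rates for the basic and accelerated methods under all summable schedules. For decreasing tolerances, the convex condition $\sum_k\sqrt{\eta_k}<\infty$ is exactly right. For irregular tolerances it fails even on polynomials. We have not determined the exact criterion for irregular schedules within the smaller class of semi-algebraic problems.

\appendix
\section{Appendix}
The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Basic Estimates}
Put $v_1=x_1$ and define $D_k\ge0$ by
\[
D_k^2=\begin{cases}d_k^2+\eta_k+\|x_k-v_k\|^2&\text{for gAIPG},\\ d_k^2+\eta_k&\text{for the other methods}.\end{cases}
\]
For IPG and gAIPG we have
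\begin{equation}\label{eq:step}
\|x_k-v_k\|\le D_k,\qquad\|x_{k+1}-x_k\|\le D_k+D_{k+1}.
\end{equation}

\begin{lemma}\label{lem:desc}
The sequences $f(x_k)$ and $f(v_k)$ have a common finite limit $f^*$. With $r_k=f(v_k)-f^*$ and $a=\min\{1,a_0-\alpha,\delta/2\}$,
\begin{gather}
r_{k+1}+aD_k^2\le r_k+2\eta_k,\label{eq:desc}\\
r_{k+1}-\eta_k\le f(x_k)-f^*\le r_k.\label{eq:sand}
\end{gather}
Moreover, $D_k\to0$ and $\{v_k\}$ is bounded. Its cluster set $\Omega$ consists of critical points with value $f^*$.
\end{lemma}
\begin{proof}
If $b_k=x_k$, then \eqref{eq:model} gives $f(v_{k+1})+a_0d_k^2\le Q_{x_k}(v_{k+1})\le f(x_k)+\varepsilon_k$. In the remaining case the test of nmAIPG holds. In both cases
\[
f(x_{k+1})\le f(v_{k+1})\le f(x_k)-ad_k^2+\eta_k .
\]
So $f(x_k)+T_k$ is nonincreasing and bounded below. This gives the common limit and \eqref{eq:sand}. We always have $f(x_k)\le f(v_k)$, and for gAIPG we have $f(x_k)\le f(v_k)-\delta\|x_k-v_k\|^2$. This proves \eqref{eq:desc}. Summing it gives $\sum_kD_k^2<\infty$.

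Each $v_{k+1}$ equals $x_{k+1}$ or lies within $d_k$ of $x_k$, so $\{v_k\}$ is bounded. Suppose $v_{k+1}\to\bar x$ along a subsequence. Then $b_k\to\bar x$ along it. For any $x\in\dom h$ we have $f(v_{k+1})\le Q_{b_k}(x)+\varepsilon_k$, and $\varepsilon_k\to0$. Lower semicontinuity gives $f(\bar x)\le f^*\le Q_{\bar x}(x)$. Taking $x=\bar x$ shows that $f(\bar x)=f^*$ and that $\bar x$ minimizes $Q_{\bar x}$. Hence $0\in\partial Q_{\bar x}(\bar x)=\partial f(\bar x)$.
\end{proof}

By \eqref{eq:step} and Lemma~\ref{lem:desc}, all conclusions of Theorem~\ref{thm:kl}(1) follow once $\sum_kD_k<\infty$.

\begin{lemma}\label{lem:near}
There are points $w_k$ such that
\[
\|w_k-v_{k+1}\|\le CD_k,\qquad\dist(0,\partial f(w_k))\le CD_k,\qquad|f(w_k)-f(v_{k+1})|\le CD_k^2 .
\]
\end{lemma}
\begin{proof}
Write $b=b_k$ and $v=v_{k+1}$, and let $w=w_k$ minimize $Q_b+\frac1{2\gamma}\|\cdot-v\|^2$. Then
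\[
Q_b(w)+\tfrac1{2\gamma}\|w-v\|^2\le Q_b(v)\le Q_b(w)+\varepsilon_k .
\]
Since $\varepsilon_k\le(1+\alpha)D_k^2$, both $\|w-v\|$ and $\|w-b\|$ are at most $CD_k$. Also $|Q_b(w)-Q_b(v)|\le\varepsilon_k$, so \eqref{eq:model} gives the bound on the values. Finally, optimality of $w$ gives
\[
\nabla g(w)-\nabla g(b)-\gamma^{-1}(w-b)-\gamma^{-1}(w-v)\in\partial f(w),
\]
and this vector has norm at most $CD_k$.
\end{proof}

Thus $\dist(w_k,\Omega)\to0$ and $f(w_k)\to f^*$. If $f$ is a KL function, cover the compact set $\Omega$ by finitely many KL neighborhoods and add the corresponding functions $\varphi$, as in \cite[Lemma 6]{bst}. This gives a single $\varphi$ such that, for all large $k$,
\begin{equation}\label{eq:unif}
f(w_k)>f^*\quad\Longrightarrow\quad C\varphi'(f(w_k)-f^*)D_k\ge1 .
\end{equation}
Now let $f$ have exponent $\theta\le\frac12$, and put $q=2-2\theta\ge1$. For large $k$ the same argument gives $(r_{k+1})_+\le CD_k^{2/q}+CD_k^2\le CD_k^{2/q}$. If the exponent is two-sided, it gives this bound for $|r_{k+1}|$. By \eqref{eq:desc}, there are $c\in(0,1)$ and $k_0$ such that, for $k\ge k_0$,
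\begin{align}
r_{k+1}+c\,(r_{k+1})_+^q&\le r_k+2\eta_k,\label{eq:one}\\
r_{k+1}+c\,|r_{k+1}|^q&\le r_k+2\eta_k\qquad\text{in the two-sided case}.\label{eq:two}
\end{align}
An exponent $\theta>\frac12$, one-sided or two-sided, implies exponent $\frac12$ of the same kind. So we need not treat it separately in the positive results.

\subsection{Proof of Theorem~\ref{thm:kl}(1)}
The idea is to build a second desingularizing function from the schedule. Define $s_k>0$ and $S_k$ by
\[
s_k^2=\frac{T_{\lceil k/2\rceil}}k+k^{-4},\qquad S_k=\sum_{j\ge k}s_j^2 .
\]
The sequence $s_k$ is decreasing, and it is summable by \eqref{eq:S}. Also $S_k\ge\sum_{j=k}^{2k}T_k/j\ge T_k/2$. Set $\psi(t)=1/s_j$ for $S_{j+1}<t\le S_j$. Then $\psi$ is nonincreasing and $\int_0^{S_1}\psi=\sum_js_j<\infty$.

Put $G_k=(D_k^2+s_k^2)^{1/2}$ and $R_k=r_k+2T_k+S_k$. By \eqref{eq:desc}, $R_k-R_{k+1}\ge aG_k^2>0$. Since $R_k\to0$, every $R_k$ is positive. Lemma~\ref{lem:near} gives
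\[
t:=R_{k+1}\le(f(w_k)-f^*)+CD_k^2+5S_{k+1}.
\]
One of the three terms on the right is at least $t/3$. Let $k$ be large.
\begin{itemize}
\item If it is the first, then \eqref{eq:unif} and concavity give $C\varphi'(t/3)G_k\ge1$.
\item If it is the second, then $\sqrt{3C/t}\,G_k\ge1$.
\item If it is the third, then $\psi(t/15)\ge1/s_{k+1}\ge1/G_k$.
\end{itemize}
The function $\chi(t)=C\varphi'(t/3)+\sqrt{3C/t}+\psi(t/15)$ is nonincreasing and integrable near $0$, and we have shown that $\chi(R_{k+1})G_k\ge1$. Therefore, for large $k$,
\[
I_k:=\int_{R_{k+1}}^{R_k}\chi\ \ge\ \chi(R_k)\,aG_k^2\ \ge\ \frac{aG_k^2}{G_{k-1}} .
\]
It follows that $2G_k\le G_{k-1}+I_k/a$. Since $\sum_kI_k<\infty$, summation gives $\sum_kG_k<\infty$, and hence $\sum_kD_k<\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
For $\theta=\frac12$, \eqref{eq:one} gives
\begin{equation}\label{eq:lin}
(r_{k+1})_+\le(1+c)^{-1}\big((r_k)_++2\eta_k\big).
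\end{equation}
Iterating and using \eqref{eq:sand} proves part 1.

Let $\theta<\frac12$, so that $q=1+1/\nu$. We use the following standard fact.
\begin{itemize}
\item[$(*)$] If $s_1\le M$ and $s_{j+1}+c(s_{j+1})_+^q\le s_j$ for $1\le j<n$, then $s_n\le Cn^{-\nu}$, where $C$ depends only on $c$, $\nu$ and $M>0$.
\end{itemize}
To see this, assume $s_n>0$. Then all $u_j=s_j^{1/\nu}$ lie in $(0,M^{1/\nu}]$, and
\[
\frac1{u_{j+1}}-\frac1{u_j}\ge\frac{1-(1+cu_{j+1})^{-1/\nu}}{u_{j+1}} .
\]
The right side is bounded below by a positive constant on that interval. Hence $1/u_n$ is at least a constant times $n$, which proves $(*)$.

Take $M=1+\sup_j|r_j|$. Let $k\ge k_0$ and $1\le n\le k$, and put $m=k-n+1$. If $m\ge k_0$, then by \eqref{eq:one} the numbers $r_j-2\sum_{i=m}^{j-1}\eta_i$, $m\le j\le k$, satisfy the hypothesis of $(*)$. So
\begin{equation}\label{eq:up}
r_k\le Cn^{-\nu}+2\sum_{k-n<j<k}\eta_j .
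\end{equation}
If $m<k_0$, apply this with $n'=k-k_0+1$, for which $n/k_0\le n'\le n$. The finitely many $k<k_0$ are covered by enlarging $C$. With \eqref{eq:sand}, this proves part 2.

For part 3, let $k\ge k_0$ and put $s_j=-r_j-2\sum_{i=j}^{k+n-1}\eta_i$ for $k\le j\le k+n$. By \eqref{eq:two}, $s_j+c|r_{j+1}|^q\le s_{j+1}$. In particular $(s_j)_+\le(s_{j+1})_+\le|r_{j+1}|$. So $(*)$ applies to the reversed sequence $s_{k+n},\dots,s_{k+1}$, and $s_k\le s_{k+1}\le Cn^{-\nu}$. Both $-r_k$ and $-r_{k+1}+\eta_k$ are therefore at most $Cn^{-\nu}+2\sum_{i=k}^{k+n-1}\eta_i$. Together with \eqref{eq:sand} and \eqref{eq:up}, this gives
\begin{equation}\label{eq:abs}
|r_k|\le C\rho_k,\qquad|f(x_k)-f^*|\le C\rho_k .
\end{equation}
Since $\rho_k>0$, enlarging $C$ covers $k<k_0$.\qed

\subsection{Proof of Theorem~\ref{thm:exp}(1)}
For $\theta<\frac12$, put $\tau_k=\rho_k^{-1/\nu}=\rho_k^{2\theta-1}$. This is the natural time scale near iteration $k$.

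\begin{lemma}\label{lem:tau}
We have $\tau_k\to\infty$, $|\tau_{k+1}-\tau_k|\le1$, and $\sum_{|j-k|<\tau_k}\eta_j\le\rho_k$.
\end{lemma}
\begin{proof}
Taking $n=\lceil k/2\rceil$ in \eqref{eq:rho} shows that $\rho_k\to0$. Now let $n$ attain the minimum. Then $n^{-\nu}\le\rho_k$, so $n\ge\tau_k$, which gives the last claim.

If $\tau_k>1$, then $n\ge2$. The value $n-1$ is admissible at $k\pm1$, and its window lies inside the window of $n$ at $k$. Since $(t-1)^{-\nu}-t^{-\nu}$ decreases for $t>1$,
\[
\rho_{k\pm1}\le\rho_k+(n-1)^{-\nu}-n^{-\nu}\le(\tau_k-1)^{-\nu}.
\]
Thus $\tau_{k\pm1}\ge\tau_k-1$. This inequality is trivial if $\tau_k\le1$.
\end{proof}

Let $\theta<\frac12$. Take $k$ so large that $\tau_j\ge2$ for all $j\ge k$, and put $n=\lfloor\tau_k/2\rfloor\ge\tau_k/4$. For $k\le j\le k+n$ we have $\tau_k/2\le\tau_j\le3\tau_k/2$, so $\rho_j$ and $\rho_k$ agree up to a constant factor. By \eqref{eq:desc}, \eqref{eq:abs} and Lemma~\ref{lem:tau},
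\[
a\sum_{j=k}^{k+n-1}D_j^2\le|r_k|+|r_{k+n}|+2\sum_{j=k}^{k+n-1}\eta_j\le C\rho_k .
\]
The Cauchy--Schwarz inequality and $\rho_k/\tau_k=\rho_k^{2-2\theta}$ give
\[
\sum_{j=k}^{k+n-1}D_j\le C\sqrt{n\rho_k}\le Cn\rho_k^{1-\theta}\le C\sum_{j=k}^{k+n-1}\rho_j^{1-\theta}.
\]
Repeating from $k+n$ and summing over the consecutive windows yields $\sum_{j\ge k}D_j\le C\sum_{j\ge k}\rho_j^{1-\theta}$. By \eqref{eq:step}, this proves convergence and the distance bound.

Let $\theta=\frac12$. Besides \eqref{eq:lin}, inequality \eqref{eq:two} gives $(r_k)_-\le(1-c)(r_{k+1})_-+2\eta_k$. Take square roots in both inequalities, use $\sqrt{s+t}\le\sqrt s+\sqrt t$, and sum over $k_0\le k\le m$. As $r_k$ is bounded, $\sum_{k=k_0}^m\sqrt{|r_k|}\le C+C\sum_k\sqrt{\eta_k}$ uniformly in $m$. By \eqref{eq:desc}, $\sqrt a\,D_k\le\sqrt{|r_k|}+\sqrt{|r_{k+1}|}+\sqrt{2\eta_k}$, which is summable.\qed

\subsection{Proof of Theorem~\ref{thm:kl}(2)}
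In this subsection and the next, $g=0$ and $\gamma=1$, so $Q_b=h+\frac12\|\cdot-b\|^2$.

Both constructions follow a planar path $\Gamma$. It traverses the segments $[0,1]\times\{2^{-m}\}$, $m\ge0$, in alternating directions, and joins them by vertical segments at their ends. Call its successive sides $\Gamma_1,\Gamma_2,\dots$. Consecutive sides are perpendicular. Fix positive numbers $\kappa_n\downarrow0$ with
\[
\dist\Big(\Gamma_n,\bigcup_{m\ge n+2}\Gamma_m\Big)\ge\kappa_n .
\]
A sequence that visits every corner of $\Gamma$ cannot converge.

Let $E_j=\sum_{2^j\le k<2^{j+1}}\eta_k$. Grouping the indices dyadically gives
\begin{equation}\label{eq:dyadic}
\sum_k\sqrt{T_k/k}\le\sum_{i\ge0}2^{i/2}\sum_{j\ge i}\sqrt{E_j}\le4\sum_{j\ge0}\sqrt{2^jE_j}.
\end{equation}
Since \eqref{eq:S} fails, the last series diverges over the $j\ge1$ of one parity. We use only such $j$.

\emph{Construction.} Round $j$ with scale $\lambda\in(0,1]$ moves forward along a side of $\Gamma$, starting at a point where $h=0$. It defines $h$ at the visited points as follows.
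\begin{itemize}
\item For $2^{j-1}\le k<2^j$, advance by $\lambda\sqrt{E_j/2^{j-1}}$ and lower $h$ by half the squared step length.
\item For $2^j\le k<2^{j+1}$, advance by $\lambda\sqrt{\eta_k}$ and raise $h$ by half the squared step length.
\end{itemize}
The round ends with $h=0$, and $-E_j/2\le h\le0$ during it. Its length is proportional to $\lambda$ and is at least $\lambda\sqrt{2^{j-1}E_j}$. Different rounds use disjoint sets of iterations.

By divergence, we can cover $\Gamma_1,\Gamma_2,\dots$ in turn, each by finitely many rounds. On $\Gamma_n$ we use only rounds so late that $E_j\le\kappa_n^2$. We take $\lambda=1$, except that the last round on a side is scaled to end at the corner. At all other iterations $x_{k+1}=x_k$. Let $\dom h$ be the closure of the set of visited points, with $h=0$ at the added points. Then $h$ is continuous on a compact domain.

\emph{The steps are admissible.} Any two visited points $p,p'$ satisfy
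\[
|h(p)-h(p')|\le\tfrac12\|p-p'\|^2 .
\]
Indeed, if they lie on the same side or on consecutive sides, the steps between them have pairwise nonnegative inner products. So $\|p-p'\|^2$ is at least the sum of the squared step lengths. Otherwise they lie on $\Gamma_n$ and $\Gamma_m$ with $m\ge n+2$. Then their distance is at least $\kappa_n$, and both values lie in $[-\kappa_n^2/2,0]$. The inequality extends to $\dom h$ by continuity, so $\min Q_{x_k}=h(x_k)$. By construction, $Q_{x_k}(x_{k+1})-h(x_k)$ is $0$ or $\lambda^2\eta_k$. Hence $x_{k+1}$ is an $\eta_k$-step from $x_k$.

\emph{The KL property.} Each visited point is isolated in $\dom h$. At each added point, $h$ takes its largest finite value. So the KL inequality holds vacuously at every point of $\dom h$.\qed

\medskip
This function has every one-sided exponent. The two-sided hypothesis in Theorem~\ref{thm:exp}(1) therefore cannot be replaced by the one-sided one.

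\subsection{Proof of Theorem~\ref{thm:exp}(2)}
We first select disjoint time windows by a Vitali covering argument.
\begin{lemma}\label{lem:cover}
Let $\theta<\frac12$ and $\sum_k\rho_k^{1-\theta}=\infty$. There is a set $K$ of indices with $\sum_{i\in K}\rho_i^\theta=\infty$ such that the intervals $(i-4\tau_i,i+4\tau_i)$, $i\in K$, are disjoint, and
\[
1\le\tau_i\le i/2,\qquad\sum_{|j-i|<2\tau_i}\eta_j\ge\rho_i/2\qquad(i\in K).
\]
\end{lemma}
\begin{proof}
Put $p=\nu(1-\theta)>1$, so that $\rho_k^{1-\theta}=\tau_k^{-p}$ and $\rho_k^\theta=\tau_k^{1-p}$. Call $k$ good if $1\le\tau_k\le k/2$. The other indices contribute a finite amount to $\sum_k\tau_k^{-p}$. For good $k$, taking $n=\lceil2\tau_k\rceil$ in \eqref{eq:rho} gives
\[
\sum_{|j-k|<2\tau_k}\eta_j\ge(1-2^{-\nu})\rho_k\ge\rho_k/2 .
\]
Since $\tau_k\to\infty$, we can list the good indices in order of nondecreasing $\tau_k$. Put an index in $K$ if its interval misses the intervals already chosen. For every good $k$ there is then $i\in K$ with $\tau_i\le\tau_k$ and $|k-i|<8\tau_k$. Hence
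\[
\infty=\sum_{k\text{ good}}\tau_k^{-p}\le\sum_{i\in K}\sum_{k\in\mathbb Z}\max\{\tau_i,|k-i|/8\}^{-p}\le C\sum_{i\in K}\tau_i^{1-p}.\qedhere
\]
\end{proof}

If $\sum_k\sqrt{\eta_k}=\infty$, let $h$ be the indicator of a unit segment. Every move of length at most $\sqrt{2\eta_k}$ within the segment is admissible, so the iterates can travel between its ends forever. This settles $\theta\ge\frac12$. From now on, assume $\theta<\frac12$ and $\sum_k\sqrt{\eta_k}<\infty$.

\emph{Stages.} For $i\in K$ define
\[
A_i=\{k:|k-i|<2\tau_i\},\quad B_i=\{k:2\tau_i\le k-i<4\tau_i\},\quad m_i=\tfrac12\rho_i^{1-\theta}.
\]
Since $|B_i|\ge\tau_i$, every $\ell_i\in(0,\rho_i^\theta/2]$ satisfies
\begin{equation}\label{eq:budget}
m_i\ell_i\le\rho_i/4\le\tfrac12\sum_{k\in A_i}\eta_k,\qquad\ell_i\le|B_i|\,m_i .
\end{equation}
By Lemma~\ref{lem:cover}, we can cut each side of $\Gamma$ into finitely many consecutive pieces with such lengths $\ell_i$, where the indices $i\in K$ increase along $\Gamma$. On $\Gamma_n$ we use only indices with $\rho_i\le\kappa_n^2$. Stage $i$ crosses its piece during the iterations $A_i\cup B_i$. Between stages the iterate stays fixed.

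For each stage, choose $c_k\in[0,\eta_k/2]$, $k\in A_i$, with sum $m_i\ell_i$. This is possible by \eqref{eq:budget}. Set $c_k=0$ for all other $k$. The third coordinate, or height, of $x_k$ will be
\[
H_k=\sum_{j<k}\sqrt{2c_j},
\]
which tends to a finite limit $H_\infty$.

\emph{Ramps.} Fix a stage, write $m=m_i$ and $\ell=\ell_i$, and let its iterations be $k'\le k<k''$. Let $u$ be the affine coordinate on $\R^3$ given by orthogonal projection onto the line of its piece, with $u=0$ at the start of the piece and $u=\ell$ at its end. Write $(u,H)$ for the point at height $H$ above the piece. Starting from $u_{k'}=U_{k'}=0$, set
\[
U_{k+1}=U_k+c_k/m,\qquad u_{k+1}=\min\{u_k+m,U_k\},\qquad x_k=(u_k,H_k).
\]
Then $0\le u_k\le U_k\le\ell$. We have $U_k=\ell$ on $B_i$, so \eqref{eq:budget} gives $u_{k''}=U_{k''}=\ell$. For $k'\le k\le k''$, define ramp $k$ to be the segment $\{(u,H_k):0\le u\le U_k\}$, and on it put
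\[
h(u,H_k)=m(U_k-u).
\]
Ramps of one stage at equal heights coincide. The first ramp of a stage is a single point with $h=0$, and it is the end of the last ramp of the previous stage. So $h$ is well defined. Let $\dom h$ be the closure of the union of all ramps, with $h=0$ at the added points, which have height $H_\infty$. Since $m_i\ell_i\to0$, the function $h\ge0$ is continuous on a compact domain.

\emph{The exponent.} Suppose $0<h(x)<\infty$. Only finitely many ramps lie below any height less than $H_\infty$. So near $x$ the domain is a single ramp, of some stage $i$, along which $h$ decreases with slope $m_i$ in the forward direction. Every Fr\'echet subgradient near $x$, and hence every element of $\partial h(x)$, has forward component at most $-m_i$. Thus
\[
\dist(0,\partial h(x))\ge m_i\ge\tfrac12h(x)^{1-\theta}.
\]
All critical points therefore have value $0$, and $h$ has two-sided exponent $\theta$.

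\emph{The steps are admissible.} Between stages $h(x_k)=0$, so staying fixed is an exact step. For $k'\le k<k''$ in a stage on $\Gamma_n$, put
\[
F(u)=m(U_k-u)_++\tfrac12(u-u_k)^2,\qquad F^*=\min_{u\in\R}F(u)=F(u_{k+1}).
\]
Then $Q_{x_k}(x_{k+1})=F^*+2c_k\le F^*+\eta_k$. It remains to show that $Q_{x_k}\ge F^*$ on every ramp; continuity then covers the added points. We have $F^*\le F(u_k)\le mU_k$, and for $k'\le j\le k$,
\begin{equation}\label{eq:height}
m(U_k-U_j)=\sum_{l=j}^{k-1}c_l\le\tfrac12(H_k-H_j)^2 .
\end{equation}
There are four cases.
\begin{itemize}
\item On ramp $j$ of the same stage, $Q_{x_k}(u,H_j)\ge F(u)$. This follows from $U_j\ge U_k$ if $j\ge k$, and from \eqref{eq:height} if $j<k$.
\item Earlier stages have height at most $H_{k'}$. There $Q_{x_k}\ge\frac12(H_k-H_{k'})^2\ge mU_k\ge F^*$.
\item Later stages above $\Gamma_n$ or $\Gamma_{n+1}$ lie in the half-space $u\ge\ell$. There $Q_{x_k}\ge\frac12(u-u_k)^2=F(u)$.
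\item On all remaining stages, $Q_{x_k}\ge\kappa_n^2/2\ge m\ell\ge F^*$.
\end{itemize}
So $\{x_k\}$ is a run of IPG. Its planar projection visits every corner of $\Gamma$, so it does not converge.\qed

\subsection{Proof of Corollary~\ref{cor}}
(1) For any schedule and $j\ge1$,
\[
\sum_{2^j\le k<2^{j+1}}\sqrt{\eta_k}\le\sqrt{2^jE_j}\le2\sum_{2^{j-1}\le k<2^j}\sqrt{T_k/k}.
\]
So \eqref{eq:S} implies $\sum_k\sqrt{\eta_k}<\infty$. If $\eta_k$ is nonincreasing, then $\sqrt{2^jE_j}\le2^j\sqrt{\eta_{2^j}}$. The converse follows from \eqref{eq:dyadic} and Cauchy condensation.

(2) If \eqref{eq:Stheta} fails, then Lemma~\ref{lem:cover} and subadditivity of $t^\theta$ give $\sum_k\eta_k^\theta\ge\sum_{i\in K}(\rho_i/2)^\theta=\infty$. For the second claim, let $\eta_j>0$ and $j\le k\le j+\eta_j^{-1/\nu}$. Each window in \eqref{eq:rho} either contains $j$ or has $n\le k-j$, so $\rho_k\ge\eta_j$. These $k$ contribute at least $\eta_j^{1-\theta-1/\nu}=\eta_j^\theta$ to $\sum_k\rho_k^{1-\theta}$. Inserting enough zeros makes these ranges of $k$ disjoint.

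(3) For $s\le\nu+1$, take $n=\lceil k^{s/(\nu+1)}/2\rceil$ in \eqref{eq:rho} to get $\rho_k=O(k^{-s/(2-2\theta)})$. For $s>\nu+1$, take $n=\lceil k/2\rceil$ to get $\rho_k=O(k^{-\nu})$.

Now let $g=0$, $\gamma=1$ and $h(x)=|x|^{1/\theta}$. If $s>\nu+1$, use exact steps from $x_1=1$. They satisfy $x_{k+1}+h'(x_{k+1})=x_k$, so the increments of $x_k^{2-1/\theta}$ tend to a positive constant. Hence $f(x_k)$ has order $k^{-\nu}$. If $s\le\nu+1$, take $x_k=ck^{-s\theta/(2-2\theta)}$. For small $c$, both $h'(x_{k+1})$ and $x_k-x_{k+1}$ lie in $[0,k^{-s/2}]$. Strong convexity of $Q_{x_k}$ gives
\[
Q_{x_k}(x_{k+1})-\min Q_{x_k}\le\tfrac12\big(h'(x_{k+1})+x_{k+1}-x_k\big)^2\le k^{-s}.
\]
So this is a run, and $f(x_k)=c^{1/\theta}k^{-s/(2-2\theta)}$.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}
On the two surfaces $z=\omega y^3$, $\omega=\pm1$, we have
\[
\nabla P=\big(y^9,\ 9y^8(x+2\omega),\ 0\big).
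\]
For $y>0$ and $|x|\le\frac32$, a gradient step decreases $x$ on both surfaces. It decreases $y$ when $\omega=1$ and increases $y$ when $\omega=-1$. The surfaces are only $2y^3$ apart, so switching between them is a cheap way to keep $y$ in a fixed range.

\emph{One pass.} Let $0<\sigma\le\frac13$ satisfy $32\gamma(3\sigma)^8\le\sigma/2$. Start with $x\in[1,\frac32]$, $y=\sigma$, $\omega=-1$ and $z=-\sigma^3$. At each iteration set
\[
x^+=x-\gamma y^9,\qquad y^+=y-9\gamma y^8(x+2\omega),\qquad z^+=\omega^+(y^+)^3,
\]
where $\omega^+=1$ if $y^+\ge2\sigma$, $\omega^+=-1$ if $y^+\le\sigma$, and $\omega^+=\omega$ otherwise. This is a gradient step with error $(0,0,z^+-z)$. Stop as soon as $x^+\le-1$.

While $|x|\le\frac32$ and $0<y\le3\sigma$, the choice of $\sigma$ gives $|y^+-y|\le\sigma/2$ and $|x^+-x|\le\frac12$. By induction, $|x|\le\frac32$ and $\sigma/2\le y\le3\sigma$ throughout. Each step lowers $x$ by at least $\gamma(\sigma/2)^9$. So the pass ends after finitely many steps, with $x\in[-\frac32,-1]$.

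\emph{Its total error.} We have
\[
|y^+-y|=\frac{9|x+2\omega|}{y}\,|x^+-x|\le\frac{63}\sigma|x^+-x| .
\]
The total variation of $x$ is at most $3$, so that of $y$ is at most $189/\sigma$. Each change of $\omega$ requires $y$ to cross $[\sigma,2\sigma]$, so there are at most $189/\sigma^2$ changes. In every step $|z^+-z|\le27\sigma^2|y^+-y|$, plus at most $54\sigma^3$ if $\omega$ changes. The errors of the pass thus sum to at most $81\cdot189\,\sigma$.

\emph{Joining the passes.} The isometry $(x,y,z)\mapsto(-x,-y,z)$ preserves $P$. It turns a pass into a return pass from $x\in[-\frac32,-1]$ to $x\in[1,\frac32]$. Alternate passes and return passes with scales $\sigma,\sigma/2,\sigma/4,\dots$. In the last step of each, reset $(y,z)$ to the starting values of the next. This adds an error of at most a constant times the current scale. Hence $\sum_k\|e_k\|\le C\sigma$ with an absolute constant $C$, and $\sigma$ is arbitrarily small.

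Finally, let $h$ be the indicator of $[-2,2]^3$. Let $g$ be a smooth compactly supported function equal to $P$ near this cube, and let $\gamma<1/L$. The points $p_k-\gamma\nabla P(p_k)$ lie in the cube. So $p_{k+1}$ is an $\varepsilon_k$-step from $p_k$ with $\varepsilon_k=\|e_k\|^2/(2\gamma)$.\qed

\subsection{Proof of Proposition~\ref{prop:guard}}
Take $g=0$ and $\gamma=1$, and identify $\R^2$ with $\mathbb C$. When $x_k=z_k$, we have $y_k=x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k=(t_{k-1}-1)/t_k$. The $\beta_k$ increase and stay below $1$, with $\beta_2=0$, $0<\beta_3<\beta_4<\frac12$ and $\beta_5>0.53$. Put $\lambda=1/\beta_4>2$. Let $h=0$ at the $24$th roots of unity, $h(1+j\lambda)=j\lambda^2$ for $j=1,2,3$, and $h=\infty$ elsewhere.

From a real point $b\ge1$, an exact step goes to a point of $\{1+j\lambda:0\le j\le3\}$ nearest to $b-\lambda$. Starting at $x_1=1+3\lambda$, both methods therefore produce $x_k=z_k=1+(4-k)\lambda$ for $k\le4$. Then $y_4=0$, and we may choose $z_5=e^{i\vartheta}$ with $\vartheta=\pi/12$. Both methods accept any $z_{k+1}$ with value $0$.

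For $k\ge5$ we have $1<2\beta_k\cos\vartheta<1+\beta_k$. These inequalities say that $1+\beta_k(1-e^{-i\vartheta})$ has argument in $(\vartheta/2,\vartheta)$. So if $x_k=e^{i\vartheta}x_{k-1}$, the root of unity nearest to $y_k$ is $e^{i\vartheta}x_k$. The three other points of $\dom h$ are farther away and have larger values. By induction, $x_{k+1}=e^{i\vartheta}x_k$ for all $k\ge4$.\qed

\end{document}
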